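# Optimal Recursion for Structured Matrix Multiplication Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kauers, Moosbauer and Wood derive a recursive algorithm from any decomposition of a matrix product into rectangular products that are smaller in each dimension and in total volume. We let the recursion choose from a finite set of such decompositions according to the shape of the current problem. We determine the cost of the best such recursion for all input shapes, up to a polylogarithmic factor in general and up to a constant factor under a geometric condition. The permutations of a single decomposition already give a smaller exponent than theirs, apart from two explicit exceptional cases. We also construct a decomposition of $36\times36$ matrix multiplication with integer coefficients. It gives the exponent $2.7654$ over every field and $2.7632$ in characteristic two.

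**Keywords:** Bilinear complexity · Recursive algorithms · Trilinear aggregation

## 1. Introduction

Strassen's algorithm [1] multiplies $N\times N$ matrices in $O(N^{2.81})$ operations by applying one small identity recursively. Schönhage [2] and Romani [3] obtained much lower bounds on the exponent $\omega$ from identities between direct sums, and a recent preprint proves $\omega\le9/4$ over $\mathbb C$ [4]. These arguments do not supply small exact base cases. For such base cases, Pan's trilinear aggregation [5] gives the exponent $2.7734$, which Schwartz and Zwecher [6] lowered to $2.7732$. The LITA schemes of Khoruzhii et al. [7], which have rational coefficients, reach $2.7587$. Solomonik and Bläser [8] extend aggregation to larger batches of independent products.

Kauers, Moosbauer and Wood [9] treat products that share a factor as one rectangular recursive call. They analyse the recursion for a fixed decomposition, and after symmetrization they obtain Romani's exponent $\omega_{\rm sym}$. An earlier version of their paper announced an exponent $\omega_0\le\omega_{\rm sym}$, but its proof was flawed. This leaves open what the best recursion built from a given decomposition costs.

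The closest work on this question is the Strassen calculus of Alman and Li [10]. It uses the asymptotic spectrum [11] to find the best bound on $\omega$ that follows from given identities. Our optimization problem is an instance of theirs, so its value is not new as a bound on $\omega$. Their argument passes through duality and arbitrarily large tensor powers. We show that plain recursion with the original base cases attains this value, and we determine the cost much more precisely than up to $N^{o(1)}$. A related duality is known for depth-two circuits [12], and combining base cases by dynamic programming is an established technique [13].

We keep the assumptions of [9] on the block sizes and allow any finite set of decompositions. We associate with it finitely many monomials in the three input dimensions. Every recursion needs at least as many multiplications as the largest of these monomials, and our algorithm matches this up to a polylogarithmic factor (Theorems 4 and 8). For square inputs, this factor disappears if the optimization problem has a unique solution.

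Theorem 10 says exactly when the permutations of one decomposition beat $\omega_{\rm sym}$. For five decompositions from [9] we obtain the withdrawn bound $\Theta(N^{\omega_0})$. For their $6\times6$ decomposition we show that no recursion using only its permutations reaches $\omega_0$. Adding a second decomposition brings the exponent from $2.80190$ to within $2\cdot10^{-5}$ of $\omega_0\approx2.80163$.

These numerical gains are small, and a larger one comes from a new decomposition (Theorem 11). Its exponent $2.7654$ is below those in [5, 6, 9]. Over $\mathbb Q$ it does not beat LITA, but it needs no divisions and holds over every field.

## 2. Background

Fix a field $K$. We write $\langle n,m,p\rangle$ for the tensor of multiplying an $n\times m$ by an $m\times p$ matrix, $\le$ for restriction over $K$, and $s\odot T$ for the direct sum of $s$ copies of $T$.

**Definition 1.** A *rule* $R$ is a restriction
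$$\langle n,m,p\rangle\le\bigoplus_{i=1}^q s_i\odot\langle n_i,m_i,p_i\rangle$$
with $n_i<n$, $m_i<m$, $p_i<p$ for all $i$, and with $\sum_i s_in_im_ip_i<nmp$. For $\theta\in\mathbb R^3$ put
$$f_R(\theta)=\sum_{i=1}^q s_i\Big(\frac{n_i}{n}\Big)^{\theta_1}\Big(\frac{m_i}{m}\Big)^{\theta_2}\Big(\frac{p_i}{p}\Big)^{\theta_3}.$$
A *library* is a nonempty finite set of rules.

The function $f_R$ is log-convex and strictly decreasing in each variable, and $f_R(1,1,1)<1$. Permuting the three dimensions of a rule gives another rule. We denote the library of all six permutations of $R$ by $\mathcal L_R$.

For a rule $R$, define $\omega_1,\omega_2,\omega_3$ by
$$f_R(\omega_1-2,1,1)=f_R(1,\omega_2-2,1)=f_R(1,1,\omega_3-2)=1.$$
Let $\omega_{\rm sym}$ and $\omega_0$ be the respective solutions $t$ of
$$f_R(t-2,1,1)\,f_R(1,t-2,1)\,f_R(1,1,t-2)=1\qquad\text{and}\qquad f_R(t/3,t/3,t/3)=1.$$

**Theorem 2** (Kauers, Moosbauer, Wood [9]). *Let $R$ be a rule for which $f_R(1,1,0)$, $f_R(1,0,1)$ and $f_R(0,1,1)$ exceed $1$. With a sufficiently large threshold for switching to the standard algorithm, recursive application of $R$ multiplies an $N\times M$ by an $M\times P$ matrix in*
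$$O\big(NMP\,(N^{\omega_1-3}+M^{\omega_2-3}+P^{\omega_3-3})\big)$$
*operations.*

Applied to the product of the three cyclic permutations of $R$, this gives $O(N^{\omega_{\rm sym}})$ for square matrices. It is conjectured in [9] that the condition on the three values of $f_R$ is automatic. This is indeed the case.

**Lemma 3.** *Every rule satisfies $f_R(1,1,0)>1$, and likewise at $(1,0,1)$ and $(0,1,1)$.*

*Proof.* The restriction maps the first input $A$ linearly to the first inputs of the blocks. For $A\ne0$, the map $B\mapsto AB$ has rank at least $p$. So the map on first inputs is injective, and $\sum_i s_in_im_i\ge nm$.

Suppose equality holds. Then for each $i$, some $A$ is mapped to a single matrix unit in one block of type $i$ and to zero in all other blocks. For this $A$, the map $B\mapsto AB$ has rank at most $p_i$. Hence $p_i\ge p$ for all $i$, and $\sum_i s_in_im_ip_i\ge nmp$, a contradiction. The other two cases follow by permutation. ∎

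## 3. Turn before you divide

Consider the rule $\langle3,3,7\rangle\le10\odot\langle1,1,2\rangle\oplus29\odot\langle1,1,1\rangle$ from [9]. Its two kinds of blocks shrink the third dimension by different factors. If we rotate the rule on a fixed schedule, the shapes in the recursion tree drift apart. Some become thin, and on thin problems little can be saved. We can counter this by looking at the shape of each subproblem before we choose an orientation.

A *recursion over a library* $\mathcal L$ is a finite tree of matrix products in which every node does one of the following:

- it uses the standard algorithm;
- it pads its inputs with zeros;
- it cuts one dimension into two parts;
- it applies a rule of $\mathcal L$ whose dimensions divide its own.

Multiplications by padded zeros are counted, as in [9]. The algorithm of Theorem 2 is a recursion over $\{R\}$, and its symmetrized version is a recursion over $\mathcal L_R$.

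Write $x=(N,M,P)$ for the shape of a problem, and define
$$T(x)=\min\Big\{2NMP,\ \min_R\Big(a\,(NM+MP+PN)+\sum_i s_i\,T\big(\lfloor\tfrac Nn\rfloor n_i,\lfloor\tfrac Mm\rfloor m_i,\lfloor\tfrac Pp\rfloor p_i\big)\Big)\Big\}.\tag{1}$$
Here $R$ ranges over the rules in $\mathcal L$ with $n\le N$, $m\le M$ and $p\le P$. The constant $a$ depends only on $\mathcal L$ and is large enough to pay for steps 3 and 5 below.

**Algorithm 1.** *Input:* an $N\times M$ matrix $A$ and an $M\times P$ matrix $B$. *Output:* $AB$.

1. If $T(x)=2NMP$, use the standard algorithm and stop.
2. Choose a rule $R$ that attains the minimum in (1). Set aside the last $N\bmod n$, $M\bmod m$ and $P\bmod p$ indices of the three dimensions.
3. Form the linear combinations of blocks that $R$ prescribes for the remaining matrices.
4. Compute the $\sum_i s_i$ rectangular products recursively.
5. Combine the results according to $R$. Add the contributions of the indices set aside, using the standard algorithm.

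The algorithm takes at most $T(x)$ arithmetic operations. Its choices depend only on shapes and can be tabulated beforehand. The table has polylogarithmic size. Indeed, the depth is logarithmic, and rounding errors in the dimensions contract geometrically. So every shape that occurs is within a bounded distance of $x$ scaled by a product of logarithmically many block ratios.

## 4. Complexity Analysis

Fix a library $\mathcal L$. Write $x^\theta=N^{\theta_1}M^{\theta_2}P^{\theta_3}$ and $\mu=\min(N,M,P)$, and take logarithms to base $2$. Put
$$S=\{\theta\in[0,1]^3: f_R(\theta)\ge1\text{ for all }R\in\mathcal L\},\qquad V(x)=\max_{\theta\in S}x^\theta.$$
The set $S$ is compact, does not contain $(1,1,1)$, and is closed under decreasing a coordinate within the cube. By Lemma 3, it contains $(1,1,\delta)$ and its permutations for some $\delta>0$. Hence
$$V(x)\ge\mu^\delta\max(NM,MP,PN).\tag{2}$$

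A point of a polytope $Q$ is a *Pareto point* if no other point of $Q$ is at least as large in every coordinate. A *Pareto face* is a face consisting of Pareto points.

**Theorem 4.** *For every library $\mathcal L$, the following hold, with constants independent of $x$.*

*(a) The convex hull of $S$ is a polytope, so $V$ is the maximum of finitely many monomials.*

*(b) There is a constant $c$ such that Algorithm 1 takes $O\big(V(x)(\log2\mu)^c\big)$ operations.*

*(c) Let $Q$ be a polytope with $S\subseteq Q\subseteq[0,1]^3$ and $(1,1,1)\notin Q$. Suppose that every Pareto point of $Q$ lying in $S$ is a vertex of $Q$. Then Algorithm 1 takes $O(\max_{\theta\in Q}x^\theta)$ operations.*

In particular, the cost is $O(V(x))$ whenever $Q=\operatorname{conv}S$ satisfies the condition in (c).

We will bound $T$ by a weighted sum of monomials. The weights are chosen so that, at every shape, a single rule handles all dominant terms. This takes three lemmas. Part (a) of the first is a variant of a result on reverse convex programs [14].

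**Lemma 5.** *Let $F\subset\mathbb R^3$ be a polytope, and let $\Gamma_1,\dots,\Gamma_r$ be convex sets, each open or closed.*

*(a) The closed convex hull of $Y=F\setminus\bigcup_j\Gamma_j$ is a polytope or empty.*

*(b) If the $\Gamma_j$ are closed and cover $F$, then $F$ is a finite union of polytopes, each contained in some $\Gamma_j$.*

*Proof.* (a) The extreme points of the hull lie in $\overline Y$. The *type* of $\theta\in\overline Y$ records which closures $\overline{\Gamma_j}$ contain $\theta$ and which defining inequalities of $F$ are tight at $\theta$. There are finitely many types.

Suppose $\theta\ne\theta'$ in $\overline Y$ have the same type. Fix a small $t>0$, take $z\in Y$ close to $\theta$, and put $z'=z+t(z-\theta')$. We claim that $z'\in Y$.

- An inequality $\ell\ge0$ that is tight at $\theta$ gives $\ell(z')=(1+t)\ell(z)\ge0$. The other inequalities hold because $z'$ is close to $\theta$.
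- If $\theta\notin\overline{\Gamma_j}$, then $z'\notin\Gamma_j$ by closeness.
- If $\theta\in\overline{\Gamma_j}$, then $\theta'\in\overline{\Gamma_j}$. So $z'\in\Gamma_j$ would imply $z\in\Gamma_j$, since $\Gamma_j$ is convex and open or closed.

Letting $z\to\theta$ gives $\theta+t(\theta-\theta')\in\overline Y$, so $\theta$ is not extreme. Thus each type contains at most one extreme point.

(b) Replace $\Gamma_1$ by the closed convex hull of $F\setminus(\Gamma_2\cup\dots\cup\Gamma_r)$. This set is contained in $F\cap\Gamma_1$, it is a polytope or empty by (a), and the new family still covers $F$. Treat $\Gamma_2,\dots,\Gamma_r$ in turn in the same way. ∎

**Lemma 6.** *Let $Q$ be a polytope with $S\subseteq Q\subseteq[0,1]^3$ and $(1,1,1)\notin Q$. There are a finite set $W\subseteq Q$ containing all Pareto vertices, a function $\varphi:W\to[0,1]$, and $\delta>0$ with the following property. For $\Lambda\ge1$ and any shape $x$, put $y_w=\Lambda^{\varphi(w)}x^w$. Then every nonempty $A\subseteq W$ satisfies at least one of these statements:*

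*(i) some rule has $f_R\le1$ on $A$;*

*(ii) $\min_{w\in A}y_w\le\Lambda^{-\delta}\max_{w\in W}y_w$;*

*(iii) $\min_{w\in A}y_w\le\Lambda\mu^{-\delta}\max_{w\in W}y_w$.*

*Under the hypothesis of Theorem 4(c), we can also require $f_R<1$ on $A\setminus S$ in (i), and take the maximum in (ii) over $W\setminus S$.*

*Proof.* We call the two statements the weak and the strong version, and we begin with two observations.

First, if a Pareto point $b$ lies in the relative interior of a face, then that face is a Pareto face. Every point of the face occurs with positive weight in a convex combination equal to $b$, so increasing that point within $Q$ would increase $b$.

Second, every Pareto point $\theta$ satisfies $f_R(\theta)\le1$ for some rule. Some coordinate of $\theta$ is below $1$, and increasing it slightly gives points of the cube outside $S$. The claim follows by continuity, because $\mathcal L$ is finite.

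*Pieces.* In the weak version, put $Z=\emptyset$ and $F^\circ=F$ for each Pareto face $F$. By Lemma 5(b), $F^\circ$ is a finite union of polytopes on each of which some $f_R$ is at most $1$. Call these polytopes pieces.

In the strong version, let $Z$ be the set of Pareto points in $S$, all of which are vertices. For $v\in Z$, choose an affine function $\ell_v$ that is negative at $v$ and positive at the other vertices of $Q$. Call $Q\cap\{\ell_v\le0\}$ the cap of $v$. Make the caps pairwise disjoint, and so small that $f_R(v)>1$ implies $f_R>1$ on the cap of $v$. For a Pareto face $F$, put
$$F^\circ=F\cap\bigcap_{v\in Z}\{\ell_v\ge0\}.$$
This compact set is disjoint from $S$, so the open sets $\{f_R<1\}$ cover it. It is therefore a finite union of polytopes, again called pieces, on each of which some $f_R$ is strictly less than $1$.

*Cells and weights.* In both versions, let $\ell_1,\dots,\ell_k$ be a list of affine functions containing all $\ell_v$ and the defining inequalities of all pieces. A *cell* is a nonempty set
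$$F^\circ\cap\bigcap_j\{\epsilon_j\ell_j\ge0\},\qquad\epsilon_j=\pm1.$$
The cells cover the sets $F^\circ$. On a cell, each $\ell_j$ either vanishes identically or has a fixed strict sign on the relative interior. So a piece containing a relative interior point of a cell contains the whole cell.

Let $W$ consist of $Z$ and the vertices of all cells. It contains all Pareto vertices, and in the strong version $W\cap S=Z$. Let $\varphi$ be the function $-\sum_j|\ell_j|$, shifted and scaled by a positive factor to take values in $[0,1]$ on $Q$. It is concave, and it is affine on every cell.

Below, $\delta$ denotes the minimum of finitely many positive numbers that do not depend on $x$ or $\Lambda$.

*Case 1: $A$ lies in no Pareto face.* By the first observation, the barycentre $b$ of $A$ is not a Pareto point. Choose a Pareto point $b'\ge b$ with $b'\ne b$. It is a convex combination of Pareto vertices. Taking a geometric mean gives
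$$\min_{w\in A}y_w\le\Lambda x^b\le\Lambda\mu^{-\delta}x^{b'}\le\Lambda\mu^{-\delta}\max_{w\in W}y_w,$$
which is (iii).

In the remaining cases, $A$ lies in a Pareto face $F$.

*Case 2: some $\ell_j$ has strictly opposite signs at two points $w,w'\in A$, and its zero $b=tw+(1-t)w'$ on the segment between them lies in $F^\circ$.* The term $-|\ell_j|$ is strictly concave across $b$, so
$$\varphi(b)\ge t\varphi(w)+(1-t)\varphi(w')+\delta.$$
Thus $\Lambda^{\varphi(b)}x^b\ge\Lambda^\delta\min(y_w,y_{w'})$. On a cell containing $b$, the logarithm of $\Lambda^{\varphi(\theta)}x^\theta$ is affine in $\theta$. Hence $\Lambda^{\varphi(b)}x^b\le y_u$ for some vertex $u$ of this cell. This gives (ii), and in the strong version $u\notin S$.

*Case 3: neither of the above.* The set $A\setminus Z$ lies in the convex set $F^\circ$. Since Case 2 fails, no $\ell_j$ takes both strict signs on it. So it is empty or lies in one cell, and hence in one piece. If $A\cap Z=\emptyset$, this proves (i).

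Now let $v\in A\cap Z$. If some $w\in A$ had $\ell_v(w)>0$, then the zero of $\ell_v$ between $v$ and $w$ would lie in the cap of $v$ and in no other cap. It would belong to $F^\circ$, and we would be in Case 2. So all of $A$ lies in the cap of $v$.

If $A=\{v\}$, then (i) is the second observation. Otherwise, the rule of the piece containing $A\setminus\{v\}$ has $f_R<1$ at a point of the cap. This forces $f_R(v)\le1$, and (i) follows. ∎

**Lemma 7.** *Let $U(x)=\sum_{w\in W}c_wx^w$, where $W\subset[0,1]^3$ is finite and $c_w>0$. Suppose that $U(x)\ge\mu^\delta\max(NM,MP,PN)$ for all $x$, with $\delta>0$. Let $N_0$ be at least every dimension of a rule, and let $N_1\ge1$. Suppose that for every $x$ with $N_0<\mu\le N_1$, some rule satisfies*
$$\sum_{w\in W}c_wx^wf_R(w)\le\Big(1+C\,(N_0/\mu)^\delta+\frac{C}{\log2N_1}\Big)U(x).\tag{3}$$
*Then $T(x)\le C'N_0\,U(x)$ whenever $\mu\le N_1$, where $C'$ depends only on $\mathcal L$, $C$ and $\delta$.*

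*Proof.* If $\mu\le N_0$, then $T(x)\le2NMP\le2N_0U(x)$.

Otherwise, use the rule from (3) in (1). Since $U$ is nondecreasing in each variable, the sum of its values over all recursive calls is at most the left side of (3). The additive term in (1) is at most $3a\mu^{-\delta}U(x)$. The smallest dimension of each call is at most $\gamma\mu$, where $\gamma<1$ is the largest of the ratios $n_i/n$, $m_i/m$, $p_i/p$ in $\mathcal L$.

Put $\varepsilon(\mu)=(C+3a)(N_0/\mu)^\delta+C/\log2N_1$. Induction on $\mu$ gives
$$T(x)\le2N_0\,U(x)\,\max\prod_{j=0}^k\big(1+\varepsilon(\mu_j)\big),$$
where the maximum is over all sequences $\mu=\mu_0,\dots,\mu_k>N_0$ with $\mu_{j+1}\le\gamma\mu_j$. For such a sequence, $\sum_j(N_0/\mu_j)^\delta\le1/(1-\gamma^\delta)$ and $k\le\log N_1/\log(1/\gamma)$. So the product is bounded as claimed. ∎

*Proof of Theorem 4.* Part (a) is Lemma 5(a), applied to the cube and the open convex sets $\{f_R<1\}$.

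For (b), put $Q=\operatorname{conv}S$ and use the weak version of Lemma 6. For (c), use the strong version. In both cases let $U(x)=\sum_wy_w$. Since $W$ contains all Pareto vertices,
$$V(x)\le\max_{\theta\in Q}x^\theta\le U(x)\le|W|\,\Lambda\max_{\theta\in Q}x^\theta.$$
By (2), the lower bound on $U$ required in Lemma 7 holds after decreasing $\delta$. Let $N_0$ be the maximum of $\Lambda^{1/\delta}$ and the dimensions of the rules. We verify (3), choosing $\Lambda$ along the way.

Given $x$, sort $W$ by decreasing $y_w$. If all of $W$ satisfies (i), then (3) is immediate. Otherwise, let $A$ be the shortest initial segment that does not satisfy (i), and let $w^*$ be its last element. Let $R$ be a rule given by (i) for $A\setminus\{w^*\}$, or any rule if this set is empty.

Put $C=|W|\max_{R',w}f_{R'}(w)$. The indices in $A\setminus\{w^*\}$ contribute nonpositive terms to the following sum, and all other indices have $y_w\le y_{w^*}$. Therefore
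$$\sum_{w\in W}y_w\,(f_R(w)-1)\le C\,y_{w^*}.\tag{4}$$
If $A$ satisfies (iii), then $y_{w^*}\le(N_0/\mu)^\delta U(x)$, and (3) follows. It remains to treat (ii).

For (b), choose $\Lambda=(\log2N_1)^{1/\delta}$. Then (ii) gives $y_{w^*}\le U(x)/\log2N_1$, so (3) holds. Both $\Lambda$ and $N_0$ are polylogarithmic in $N_1$. Lemma 7, with $N_1$ equal to the smallest dimension of the input, proves (b).

For (c), choose $\eta>0$ such that $f_{R'}(w)\le1-\eta$ whenever $R'\in\mathcal L$, $w\in W$ and $f_{R'}(w)<1$. Fix a constant $\Lambda>1$ with $C\Lambda^{-\delta}\le\eta$. By (ii), some $u\in W\setminus S$ has $y_u\ge\Lambda^\delta y_{w^*}>y_{w^*}$. So $u\in A\setminus\{w^*\}$, and $f_R(u)\le1-\eta$.

Keeping the term of $u$ improves the right side of (4) to $Cy_{w^*}-\eta y_u\le0$. Thus (3) holds with $\Lambda$ and $N_0$ independent of $N_1$, and Lemma 7 proves (c). ∎

Theorem 2 is the simplest instance of this argument. For any $R\in\mathcal L$, take the three points $(\omega_1-2,1,1)$, $(1,\omega_2-2,1)$, $(1,1,\omega_3-2)$ with weights $1$. The left side of (3) is then exactly $U(x)$. So Algorithm 1 satisfies the bound of Theorem 2 for all rules of the library at once.

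The next theorem shows that no other strategy can do substantially better.

**Theorem 8.** *Every recursion over $\mathcal L$ for the shape $x$ performs at least $V(x)$ multiplications.*

*Proof.* Fix $\theta\in S$. We show by induction on the tree that at least $x^\theta$ multiplications are performed.

The standard algorithm uses $NMP\ge x^\theta$ multiplications. Padding does not decrease $x^\theta$. Cutting a dimension does not decrease the sum of these monomials, because $(N'+N'')^{\theta_1}\le N'^{\theta_1}+N''^{\theta_1}$ for $0\le\theta_1\le1$. Applying a rule replaces $x^\theta$ by a sum equal to $f_R(\theta)x^\theta\ge x^\theta$. ∎

For square matrices, put $\omega(\mathcal L)=\max_{\theta\in S}(\theta_1+\theta_2+\theta_3)$.

**Corollary 9.** *The best exponent of a recursion over $\mathcal L$ for $N\times N$ matrices is $\omega(\mathcal L)$, and Algorithm 1 attains it. If the maximum defining $\omega(\mathcal L)$ is attained at only one point, then Algorithm 1 takes $\Theta(N^{\omega(\mathcal L)})$ operations.*

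*Proof.* The first statement follows from Theorems 4(b) and 8.

Let $v$ be the unique maximizer, which is a vertex of $\operatorname{conv}S$. For every other vertex $e$, put $e^+=(1-\epsilon)e+\epsilon(1,1,1)$. Let $Q$ be the convex hull of $S$ and the points $e^+$. For small $\epsilon>0$, the vertex $v$ is still the unique maximizer of the coordinate sum on $Q$. In particular, $(1,1,1)\notin Q$.

Any point of $S$ other than $v$ is a convex combination of vertices with positive weight on some $e\ne v$. Replacing $e$ by $e^+$ shows that it is not a Pareto point of $Q$. So Theorem 4(c) applies. ∎

We can now compare the optimal exponent with $\omega_{\rm sym}$ and $\omega_0$.

**Theorem 10.** *Let $R$ be a rule.*

*(a) We have $\omega_0\le\omega(\mathcal L_R)\le\omega_{\rm sym}$.*

*(b) We have $\omega(\mathcal L_R)<\omega_{\rm sym}$ unless $\omega_1=\omega_2=\omega_3$ or all triples $(n_i,m_i,p_i)$ are proportional. In these two cases, $\omega(\mathcal L_R)=\omega_{\rm sym}$.*

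*(c) Put $\theta'=(\omega_0-2,1,1)$ and $\theta''=(\frac{\omega_0-1}2,\frac{\omega_0-1}2,1)$. If $f_R(\theta')<1$ and $f_R(\theta'')<1$, then Algorithm 1 with the library $\mathcal L_R$ multiplies $N\times N$ matrices in $\Theta(N^{\omega_0})$ operations.*

*Proof.* Here $S$ is invariant under permutations of the coordinates. For $2\le t<3$, the points of the cube with coordinate sum $t$ form a triangle $\Delta_t$. Its vertices are the permutations of $(t-2,1,1)$. Let $\sigma$ be the cyclic shift of coordinates, and put
$$g(\theta)=\log f_R(\theta)+\log f_R(\sigma\theta)+\log f_R(\sigma^2\theta).$$
This function is convex and nonnegative on $S$. It takes the same value at the three vertices of $\Delta_t$. That value decreases strictly with $t$ and vanishes at $t=\omega_{\rm sym}$.

(a) The point $(\omega_0/3,\omega_0/3,\omega_0/3)$ lies in $S$, which gives the lower bound. If $S$ meets $\Delta_t$, then convexity gives $g\ge0$ at the vertices of $\Delta_t$. Hence $t\le\omega_{\rm sym}$.

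(b) Suppose the triples are not all proportional. The function $\log f_R$ is strictly convex in a direction $d$ unless the inner product of $d$ with $(\log n_i,\log m_i,\log p_i)$ is independent of $i$. The cyclic shifts of a nonzero $d$ with coordinate sum $0$ span the plane of all such vectors. So $g$ is strictly convex on $\Delta_t$.

It follows that a point of $S\cap\Delta_{\omega_{\rm sym}}$ must be a vertex. The three factors in the definition of $\omega_{\rm sym}$ are then all at least $1$. Their product is $1$, so $\omega_1=\omega_2=\omega_3$.

Conversely, if $\omega_1=\omega_2=\omega_3$, then $(\omega_{\rm sym}-2,1,1)\in S$. If all triples are proportional, then $g$ is constant on planes of fixed coordinate sum. In that case $\omega_0=\omega_{\rm sym}$, and (a) applies.

(c) Lemma 3 and $f_R(\theta')<1$ give $\omega_0>2$. The points of $\Delta_{\omega_0}$ with $\theta_1\le\theta_2\le\theta_3$ form a triangle whose vertices are $\theta'$, $\theta''$ and the centre of $\Delta_{\omega_0}$. By convexity, $f_R<1$ on this triangle except at the centre. By symmetry, the centre is the only point of $S\cap\Delta_{\omega_0}$.

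A point of $S$ with larger coordinate sum could be decreased to more than one point of $S\cap\Delta_{\omega_0}$. So the centre is the unique maximizer, and Corollary 9 applies. ∎

## 5. Specific Decompositions

We first take the decompositions in [9, Table 1] that beat Strassen's exponent and have a format other than a cube, omitting those listed there only for comparison. All five satisfy the test of Theorem 10(c), so each gives $\Theta(N^{\omega_0})$.

| $nmp$ | structure | $\omega_{\rm sym}$ | $\omega_0$ | $f_R(\theta')$ | $f_R(\theta'')$ |
|---|---|---|---|---|---|
| 337 | $10[112]+29[111]$ | 2.80525 | 2.80488 | 0.964 | 0.964 |
| 567 | $6[112]+2[113]+2[311]+3[121]+120[111]$ | 2.80547 | 2.80514 | 0.970 | 0.988 |
| 566 | $5[112]+[113]+[311]+5[121]+[131]+101[111]$ | 2.80566 | 2.80531 | 0.984 | 0.996 |
| 568 | $13[112]+[113]+3[121]+135[111]$ | 2.80626 | 2.80604 | 0.968 | 0.983 |
| 556 | $4[112]+2[211]+2[311]+2[121]+2[131]+82[111]$ | 2.80643 | 2.80595 | 0.987 | 0.986 |

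*Table 1. Here $s[abc]$ stands for $s\odot\langle a,b,c\rangle$, and $\omega_0$ is rounded up.*

The $6\times6$ rule of [9] has the structure $6[211]+6[121]+6[112]+117[111]$. It satisfies $\omega_1=\omega_2=\omega_3$. By Theorem 10(b), the exponent $2.80190$ is therefore optimal for recursions over its permutations, although $\omega_0\approx2.80163$.

Now add the permutations of the 337 rule, which on their own give only $2.80488$. Suppose that $\theta\in S$ has coordinate sum $t=2.80164$. Each coordinate must satisfy
$$3^{t-\theta_j}\,7^{\theta_j}\le29+10\cdot2^{\theta_j}.$$
This fails at $0.9413$, where the left side exceeds $48.205$ and the right side is below $48.203$. The quotient of the left side by the right side is increasing, so all $\theta_j<0.9413$. By convexity,
$$117+6\sum_j2^{\theta_j}\le117+6\,(2\cdot2^{0.9413}+2^{0.91904})<151.389<6^t.$$
This contradicts the inequality for the $6\times6$ rule. On the other hand, the point with all coordinates $2.80162/3$ lies in $S$. The combined library therefore has
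$$2.80162\le\omega(\mathcal L)<2.80164.$$

To obtain a substantially smaller exponent, we construct a new rule. We use Pan's aggregation tables [5], whose correction terms are known to form $2\times2$ matrix products [5, 6]. Weighted padding by two indices also appears in [8], and, as far as we recall, LITA [7] likewise normalizes the padded matrices. Our weights are all $\pm1$, and the normalization is chosen to create shared factors.

**Theorem 11.** *Let $h\ge2$ be even. Over every field,*
$$\langle2h,2h,2h\rangle\le r\odot\langle1,1,1\rangle\ \oplus\ h^2\odot\big(\langle2,1,1\rangle\oplus\langle1,2,1\rangle\oplus\langle1,1,2\rangle\big)\ \oplus\ (h+1)^2\odot\langle2,2,2\rangle,$$
*where $r=\frac83(h^3-h)+9h+4+\frac12(h^2-h)$. In characteristic two, the last summand of $r$ can be omitted.*

*Proof.* We work over $\mathbb Q$ and obtain an identity with integer coefficients. View the tensor as $\operatorname{tr}(ABC)$. Write a generic $2h\times2h$ matrix in $h\times h$ blocks as
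$$\begin{pmatrix}-u&-z\\ y&v\end{pmatrix}.$$
For linear forms $e,e',e''$ in its entries, $e\otimes e'\otimes e''$ denotes $e(A)e'(B)e''(C)$. We write $\operatorname{cyc}(e,e',e'')$ for the sum of the three cyclic shifts of this tensor.

**Step 1: padding.** Use the indices $0,\dots,h+1$. Give them weights $\lambda_0=-1$, $\lambda_{h+1}=1$, and $\lambda_i=(-1)^i$ for $1\le i\le h$. The weights sum to zero. Let $D=\operatorname{diag}(\lambda)$, and let $\mathbf 1$ be the all-ones vector. Call a matrix $X$ *balanced* if $XD\mathbf 1=0$ and $\mathbf 1^TDX=0$.

Let $L$ have the columns $\lambda_je_j-e_{h+1}$, and let $L'$ have the rows $e_j^T-\lambda_j(0,1,\dots,1)$, for $1\le j\le h$. Then
$$\mathbf 1^TDL=0,\qquad L'D\mathbf 1=0,\qquad L'DL=I.$$
So $X\mapsto LXL'$ produces balanced matrices whose row $0$ and column $0$ vanish. It turns $\operatorname{tr}(XYZ)$ into the weighted trace $\operatorname{tr}(XDYDZD)$. Apply this map to $u,v,y,z$, keeping their names.

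**Step 2: normalization.** If $\sum_i\lambda_i\alpha_i=0$, then adding $\alpha\mathbf 1^T$ to a balanced matrix keeps it balanced. It also preserves weighted traces with balanced matrices, because $\mathbf 1^TDX=0$.

Put $\beta_i=-v_{ii}$ for $i\ge1$, and $\alpha_i=-u_{ii}$ for $1\le i\le h$. Put $\alpha_0=\beta_0=t$, where $t=\sum_{i\ge1}\lambda_i\beta_i$. Then $\sum_i\lambda_i\beta_i=0$, and we choose $\alpha_{h+1}$ so that $\sum_i\lambda_i\alpha_i=0$.

Add $\alpha\mathbf 1^T$ to $u$ and $y$, and add $\beta\mathbf 1^T$ to $v$ and $z$. All entries are still integer linear forms. For all $j$, we now have
$$u_{0j}=v_{0j}=y_{0j}=z_{0j}=t,\qquad u_{j0}=y_{j0}=\alpha_j,\qquad v_{j0}=z_{j0}=\beta_j.\tag{5}$$
Moreover,
$$u_{ii}=0\quad(1\le i\le h),\qquad v_{ii}=0\quad(1\le i\le h+1).\tag{6}$$

**Step 3: aggregation.** Define
$$E_{ijk}=u_{ij}+y_{jk}+z_{ki},\qquad F_{ijk}=v_{ij}+z_{jk}+y_{ki},$$
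$$G_{ijk}=u_{ij}+u_{jk}+u_{ki},\qquad H_{ijk}=v_{ij}+v_{jk}+v_{ki}.$$
We claim that
$$\operatorname{tr}(ABC)=\sum_{i,j,k=0}^{h+1}\lambda_i\lambda_j\lambda_k\Big(E_{ijk}\otimes E_{kij}\otimes E_{jki}-F_{ijk}\otimes F_{kij}\otimes F_{jki}-\tfrac13G_{ijk}^{\otimes3}+\tfrac13H_{ijk}^{\otimes3}\Big).\tag{7}$$

Expand the products. A monomial whose three factors use the same index pair sums to zero because $\sum_i\lambda_i=0$. If exactly two factors use the same pair, then some index occurs only in the third factor. Such a monomial sums to zero because the matrices are balanced.

The other monomials give weighted traces. Write $[u,z,y]$ for the weighted trace of $u(A),z(B),y(C)$, and $\{u\}$ for that of $u(A),u(C),u(B)$. The four parts of (7) contribute
$$\begin{aligned}
&[u,z,y]+[y,u,z]+[z,y,u]+\{u\}+\{y\}+\{z\},\\
-{}&[v,y,z]-[z,v,y]-[y,z,v]-\{v\}-\{y\}-\{z\},\\
-{}&[u,u,u]-\{u\},\\
&[v,v,v]+\{v\}.
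\end{aligned}$$
The terms in braces cancel. The remaining eight terms are the block expansion of $\operatorname{tr}(ABC)$, which proves (7).

The denominators in (7) disappear. The forms $G$ and $H$ agree on the three rotations of a nonconstant triple, and they are divisible by $3$ on a constant triple.

**Step 4: collecting the blocks.** We group the triples $(i,j,k)$ into five classes.

*Three distinct nonzero indices.* There are $h^3-h$ such triples. After merging rotations for $G$ and $H$, they contribute $\frac83(h^3-h)$ products.

*Exactly one zero.* Fix $i,j\ge1$. By (5), we can define
$$u'=E_{ij0}=G_{ij0},\quad v'=F_{ij0}=H_{ij0},\quad y'=E_{0ij}=F_{j0i},\quad z'=E_{j0i}=F_{0ij}.$$
Up to sign, the rotations of $(i,j,0)$ contribute
$$\operatorname{cyc}(u',y',z')-\operatorname{cyc}(v',z',y')-u'^{\otimes3}+v'^{\otimes3}.$$
This is $\langle2,2,2\rangle$ evaluated at $\begin{pmatrix}-u'&-y'\\ z'&v'\end{pmatrix}$. We obtain $(h+1)^2$ such blocks.

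*Exactly two zeros.* For $i\ge1$, put $b=\alpha_i+2t$ and $b'=\beta_i+2t$. Up to sign, the rotations of $(i,0,0)$ contribute
$$\operatorname{cyc}(b,b,b')-\operatorname{cyc}(b',b',b)-b^{\otimes3}+b'^{\otimes3}=(b'-b)^{\otimes3}.$$
This gives $h+1$ products.

*Nonzero indices, exactly two of them equal.* Let $s\ne k$ be nonzero. If $s\le h$, then (6) gives
$$E_{ssk}=y_{sk}+z_{ks}=F_{kks}.$$
So the three $E$-terms of the rotations of $(s,s,k)$ pair up with the three $F$-terms of the rotations of $(k,k,s)$. One pair shares its first factor, one its second, and one its third. These pairs are restrictions of $\langle1,1,2\rangle$, $\langle2,1,1\rangle$ and $\langle1,2,1\rangle$, respectively. There are $h^2$ such choices of $(s,k)$. The $h$ choices with $s=h+1$ leave $6h$ single products.

Also by (6), $H_{ssk}=H_{kks}$, and these terms merge with coefficient $\lambda_s+\lambda_k$. This coefficient vanishes unless the two weights agree, which happens for $h^2/4$ pairs $\{s,k\}$. The same argument applies to $G$ when $s,k\le h$, and it leaves $h^2/4-h/2$ products. All of these $\frac12(h^2-h)$ products have coefficient $\pm2$, so they vanish in characteristic two. The $G$-terms involving the index $h+1$ give another $2h$ products.

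*Three equal indices.* For $i\le h$, we have $E_{iii}=F_{iii}$ and $G_{iii}=H_{iii}$, so everything cancels. For $i=h+1$, at most three products remain.

The single products add up to $r$. ∎

For $h=18$ we get $r=15823$, and $r=15670$ in characteristic two. The resulting rule has $\omega_1=\omega_2=\omega_3$, and their common value solves
$$36^t=r+1296+1768\cdot2^{t-2}.$$
At $t=2.7654$ and $r=15823$, the left side exceeds $20127$ and the right side is below $20125$. At $t=2.7632$ and $r=15670$, the left side exceeds $19969$ and the right side is below $19967$. Theorem 2 and Lemma 3 now give the following bounds.

**Corollary 12.** *Recursion with an exact $36\times36$ base case with integer coefficients multiplies $N\times N$ matrices in $O(N^{2.7654})$ operations over every field. In characteristic two, $O(N^{2.7632})$ operations suffice.*

For comparison, the smallest exponents in the tables of [9] are $2.7743$ and, in the table for $\mathbb Z_2$, $2.7773$. We have not checked whether the rational schemes of [7] can be reduced modulo two.

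All results here concern operation counts. We have not optimized the leading coefficients or implemented the algorithms. We also do not know whether the logarithmic factor in Theorem 4(b) is needed for any library.

## References

[1] V. Strassen, Gaussian elimination is not optimal, Numer. Math. 13 (1969) 354–356.

[2] A. Schönhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981) 434–455.

[3] F. Romani, Some properties of disjoint sums of tensors related to matrix multiplication, SIAM J. Comput. 11 (1982) 263–267.

[4] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2026).

[5] V. Pan, Trilinear aggregating with implicit canceling for a new acceleration of matrix multiplication, Comput. Math. Appl. 8 (1982) 23–34.

[6] O. Schwartz, E. Zwecher, Towards faster feasible matrix multiplication by trilinear aggregation, arXiv:2508.01748 (2025).

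[7] K. Khoruzhii et al., LITA: local improvements to trilinear aggregation (2026). The rank 14197 for $32\times32$ matrices is quoted from [8].

[8] E. Solomonik, M. Bläser, Simultaneous matrix multiplication by tensor contraction aggregation, arXiv:2610.26563 (2026).

[9] M. Kauers, J. Moosbauer, I. Wood, Exploiting the structure in tensor decompositions for matrix multiplication, arXiv:2602.11041 (2026).

[10] J. Alman, B. Li, Asymptotic rank speedup theorems, revisited, arXiv:2605.21738 (2026).

[11] V. Strassen, The asymptotic spectrum of tensors, J. Reine Angew. Math. 384 (1988) 102–152.

[12] J. Alman, B. Li, Kronecker powers, orthogonal vectors, and asymptotic spectra, FOCS 2025.

[13] C.-É. Drevet, M. Nazrul Islam, É. Schost, Optimization techniques for small matrix multiplication, Theoret. Comput. Sci. 412 (2011) 2219–2236.

[14] R. J. Hillestad, S. E. Jacobsen, Reverse convex programming, Appl. Math. Optim. 6 (1980) 63–78.
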